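# A Short Convergence Proof for Stochastic Cutting Planes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Bertsimas and Li for the stochastic cutting plane algorithm. The iteration bound follows from counting the visits to each integer point, and the optimality bound from one chain of inequalities and one union bound. When the subsampled objectives are convex, the proof needs no concentration of gradients, and the dimension drops out of the exponent. We make explicit the conditions that the original proof uses tacitly, and show by example that they cannot be dropped.

## 1 Introduction

Outer approximation is a standard method for convex mixed-integer problems of the form

$$\min_{z\in\mathcal Z,\ \theta\in\Theta} f(z,\theta)\quad\text{subject to}\quad g_j(z,\theta)\le 0,\quad j\in[m]. \tag{1}$$

It alternates between a master problem built from tangent planes and a subproblem in the continuous variables $\theta$. When $f$ depends on $N$ data points and $N$ is large, the tangent planes are expensive to compute.

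Bertsimas and Li (2021) compute each plane from a fresh random subset of $n$ data points. Their main theorem says that the algorithm stops after at most $(e-1)|\mathcal Z|+1$ iterations in expectation, and that its output is $\epsilon$-optimal except with probability exponentially small in $n\epsilon^2$.

In this paper we derive the theorem from two bounds on the value of the master problem. That value is at least every subproblem value already seen at the current integer point, which gives termination. It is at most the height of the cutting plane model at a fixed optimal solution, which gives optimality. The complete proof is Appendix A, and it invokes no earlier convergence result.

### 1.1 Structure

Section 2 states the assumptions. Section 3 presents the algorithm, the theorem, and two propositions about its hypotheses. Appendix A proves the theorem. Appendices B and C prove the propositions, on which the theorem does not depend.

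### 1.2 Literature

Outer approximation is due to Duran and Grossmann (1986) and Fletcher and Leyffer (1994). Our use of multipliers, including the treatment of infeasible subproblems, follows the latter. Tamm and Kronqvist (2026) study the cycling that can occur without a constraint qualification. Bertsimas et al. (2024) develop a related stochastic Benders method for network design.

The closest work is Bertsimas and Li (2021), and we know of no other proof of their theorem. Our comparisons refer to the arXiv version. We keep two of their ideas: the values at repeated visits must increase, which has probability at most $1/q!$ for $q$ visits, and the cuts should be tested at an optimal solution. We simplify the rest as follows.

- **Finiteness.** They select a frequently visited point by the pigeonhole principle, derive a tail bound, and sum it in blocks. The selected point depends on the samples, so the independence used there needs justification. We add expectations over fixed points, which removes all three steps. To do so we draw the samples in advance, a device from bandit theory (Lattimore and Szepesvári 2020, Section 4.6).
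- **Feasibility.** They appeal to the convergence theorem of Fletcher and Leyffer. We read feasibility off the stopping test.
- **Optimality.** They add a final cut, prove two lemmas about the resulting model, and split the failure event three times. We use one deterministic chain and one union bound. For convex subsampled objectives we also remove the gradient estimate, since a sampled cut lies below its own sampled objective.

## 2 Problem Formulation and Examples

Write $x=(z,\theta)$ and $X=\mathcal Z\times\Theta\subset\mathbb Z^{p_1}\times\mathbb R^{p_2}$. Let $p=p_1+p_2$, and let $D$ be the diameter of $X$. For $S\subseteq[N]$, let $f_S$ be the differentiable objective built from the data in $S$, so that $f=f_{[N]}$.

The subproblem $\mathrm{NLP}(z,S)$ minimizes $f_S$ over the feasible points of $\{z\}\times\Theta$. Let $\bar x=x(z,S)\in\{z\}\times\Theta$ be the point its solver returns. As usual in outer approximation, we require Karush–Kuhn–Tucker multipliers $\lambda_0,\dots,\lambda_m\ge0$:

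$$\Big(\lambda_0\nabla f_S(\bar x)+\sum_{j=1}^m\lambda_j\nabla g_j(\bar x)\Big)^{T}(y-\bar x)\ge0\qquad\text{for all }y\in\{z\}\times\Theta. \tag{2}$$

If the subproblem is feasible, then $\bar x$ solves it, $\lambda_0=1$ and $\sum_j\lambda_jg_j(\bar x)=0$. If it is infeasible, then $\bar x$ minimizes $\max_j g_j$, $\lambda_0=0$ and $\sum_j\lambda_jg_j(\bar x)>0$. Such multipliers exist trivially when $p_2=0$. They also exist when $\Theta$ is convex and the feasible subproblems satisfy Slater's condition.

The three assumptions of Bertsimas and Li are as follows.

**Assumption 1 (Convexity).** The functions $f,g_1,\dots,g_m$ are convex and differentiable.

**Assumption 2 (Compactness).** The set $\mathcal Z$ is finite and $\Theta$ is compact.

**Assumption 3 (Data Concentration).** There are constants $M,M'$ such that, for every $s>0$, a uniformly random $n$-subset $S$ satisfies

$$|f_S(x)-f(x)|\le Ms,\qquad \|\nabla f_S(x)-\nabla f(x)\|\le M'\sqrt p\,s$$

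with probability at least $1-e^{-ns^2}$. Here $x$ is any fixed point of $X$, or $x=x(z,S)$ for any fixed $z$.

The original assumption leaves $x$ unquantified, and the original proof applies it at the subproblem solutions, as we do. We do not need it to hold uniformly over $X$. For pure integer problems, it concerns fixed points only.

The examples of Bertsimas and Li are averages of convex losses and a convex reformulation of sparse regression. In each of them, $f_S$ is the same kind of objective on fewer data points, so it is also convex. We cover both this case and the general one.

## 3 Stochastic Cutting Planes and Theoretical Results

Let $lb$ be a lower bound on the optimal value of (1). The sets $S_0,S_1,\dots$ below are independent uniformly random $n$-subsets of $[N]$. Write $f_t=f_{S_t}$, and denote the $t$th cut by

$$\ell_t(y)=f_t(x_t)+\nabla f_t(x_t)^T(y-x_t).$$

**Algorithm 1 (Bertsimas and Li 2021, Algorithm 2).**

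1. Set $t=0$ and $\eta_0=lb$. Choose a warm start $x_0\in X$, then draw $S_0$.
2. If $x_t$ is feasible and $f_t(x_t)\le\eta_t$, return $x_t$. Otherwise increase $t$ by one.
3. Let $(y_t,\eta_t)$ minimize $\eta$ over $y\in X$ and $\eta\ge lb$, subject to
$$\eta\ge\ell_i(y),\qquad g_j(x_i)+\nabla g_j(x_i)^T(y-x_i)\le0\qquad(i<t,\ j\in[m]).$$
4. Let $z_t$ be the $z$-component of $y_t$. Draw $S_t$, set $x_t=x(z_t,S_t)$, and go to step 2.

By convexity, every feasible point of (1) satisfies the linearized constraints. Since $X$ is compact, step 3 therefore has a solution whenever (1) does. Let $K$ be the number of iterations, that is, the final value of $t$.

### 3.1 Theoretical Guarantees

**Theorem 1.** *Suppose that (1) has an optimal solution $x^*$, and that (2) and Assumptions 1–3 hold. Then Algorithm 1 stops with probability one, its output $x_K$ is feasible, and*

$$\mathbb E[K]\le(e-1)|\mathcal Z|+1.$$

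*For $\epsilon>0$, let $F$ be the event $f(x_K)>f(x^*)+\epsilon$. Then, for every integer $k\ge0$,*

$$\mathbb P(F,\ K\le k)\le(2k+1)\,\delta\qquad\text{and}\qquad\mathbb P(F)\le2\,\mathbb E[K+1]\,\delta, \tag{3}$$

*where*

$$\delta=\exp\left(\frac{-n\epsilon^2}{(2M+C\sqrt p)^2}\right)\le\exp\left(\frac{-n\epsilon^2}{(2+\sqrt{p_1+p_2})^2J}\right),\qquad J=\max\{M,C\}^2.$$

*Here $C=0$ if every $f_S$ is convex, and $C=DM'$ otherwise.*

The proof is in Appendix A.

**Remark 1.** The original failure bound has the prefactor $2K+1$, which is a random variable. The bounds (3) give it a precise meaning, for a given number of iterations and in expectation. The original proof also treats the starting point as a subproblem solution and counts it as an iteration. Under that convention $t=0$ is a visit like any other in Appendix A.1, and the same count gives $\mathbb E[K+1]\le(e-1)|\mathcal Z|+1$.

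**Remark 2.** For convex $f_S$ we have $\delta=\exp(-n\epsilon^2/4M^2)$, which improves the original exponent by a factor of order $p$. If $z$ is also binary, then $2\,\mathbb E[K+1]\le8|\mathcal Z|\le3^{p+2}$. A probability is at most its $(p+2)$th root, so

$$\mathbb P(F)\le3\exp\left(\frac{-n\epsilon^2}{4M^2(p+2)}\right).$$

This implies the original bound with $J=4M^2$ and with $K$ replaced by $1$.

Three points in our formulation are tacit in the original proof. It needs (2) to rule out descent along the linearized constraints. It omits the factor $\|x^*-x_i\|\le D$ when estimating a cut. It also applies Assumption 3 at points that depend on the sample. No proof can dispense with these points.

**Proposition 1.**

*(a) Without (2), the algorithm can run forever.*

*(b) If the $f_S$ need not be convex, then $J$ cannot be chosen to depend on $M$ and $M'$ alone.*

*(c) If Assumption 3 is required only at fixed points, then $J$ cannot be chosen to depend on $M$, $M'$ and $D$ alone, even for convex $f_S$.*

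The proof is in Appendix B. Thus, with continuous variables, the original statement is false under the fixed-point reading of Assumption 3. The next result, proved in Appendix C, shows what remains true under that reading.

**Proposition 2.** *Suppose that $\Theta$ and every $f_S$ are convex, and require Assumption 3 only at fixed points. Then Theorem 1 holds with $\delta$ replaced by $e^{-q}$, provided that*

$$q:=\frac{n\epsilon^2}{64(M+2DM')^2}\ \ge\ 2p\log(ep).$$

The example for Proposition 1(c) has $n\epsilon^2$ of order $p\log p$, so this threshold has the right order.

## 4 Conclusions

The convergence of stochastic cutting planes follows from a lower and an upper bound on the master value, each combined with an elementary probability estimate. For convex subsampled objectives, the accuracy of the sampled gradients plays no role in Theorem 1. Only the sampled values at the output and at one optimal solution matter.

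## Appendix A: Proof of Theorem 1

### A.1 Proof of Finiteness

Call iteration $t\ge1$ a *visit* to $z_t$, with *value* $f_t(x_t)$. Let $i<t$ be two visits to the same point $z$. Condition (2) at $x_i$ and the linearized constraints in step 3 give

$$\lambda_0\nabla f_i(x_i)^T(y_t-x_i)\ \ge\ -\sum_j\lambda_j\nabla g_j(x_i)^T(y_t-x_i)\ \ge\ \sum_j\lambda_jg_j(x_i).$$

For an infeasible subproblem this would say $0>0$. So the subproblem at $z$ is feasible, and the display gives

$$\eta_t\ge\ell_i(y_t)\ge f_i(x_i).$$

As $x_t$ is feasible, the algorithm stops at $t$ unless the value of this visit strictly exceeds those of all earlier visits to $z$.

Now draw in advance an independent sequence of samples for each $z$, and let the $r$th visit to $z$ use the $r$th of them. This does not change the law of the run. A value depends only on $z$ and the sample, so the sequence for $z$ defines i.i.d. values. If $q$ visits to $z$ fail to stop the algorithm, the first $q$ of these values are strictly increasing. By symmetry, this has probability at most $1/q!$. At most one iteration stops the algorithm, so

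$$\mathbb E[K]\le1+\sum_{z\in\mathcal Z}\sum_{q\ge1}\frac1{q!}=1+(e-1)|\mathcal Z|.$$

In particular, $K$ is finite with probability one.

### A.2 Proof of Feasibility and Optimality

The output is feasible by the stopping test. Put $s=\epsilon/(2M+C\sqrt p)$, so that $\delta=e^{-ns^2}$, and consider the inequalities

$$f(x_t)\le f_t(x_t)+Ms, \tag{A1}$$

$$\ell_t(x^*)\le f(x^*)+(M+C\sqrt p)s. \tag{A2}$$

Condition on the run up to the moment just before $S_t$ is drawn, when $z_t$ (or $x_0$) is already fixed. By Assumption 3, each inequality fails with probability at most $\delta$. For (A1) this is immediate. For (A2) with convex $f_t$, use $\ell_t(x^*)\le f_t(x^*)$ and the assumption at $x^*$. Otherwise, use the assumption at $x_t$ and the convexity of $f$:

$$\ell_t(x^*)\le f(x_t)+\nabla f(x_t)^T(x^*-x_t)+Ms+DM'\sqrt p\,s\le f(x^*)+(M+C\sqrt p)s.$$

Suppose that (A1) holds for $t=K$ and (A2) holds for all $t<K$. Since $x^*$ is a candidate in the last master problem and $lb\le f(x^*)$,

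$$f(x_K)-Ms\le f_K(x_K)\le\eta_K\le\max\{lb,\ell_0(x^*),\dots,\ell_{K-1}(x^*)\}\le f(x^*)+(M+C\sqrt p)s.$$

Hence $f(x_K)\le f(x^*)+\epsilon$.

On the event $K\le k$, this uses only (A1) for $t\le k$ and (A2) for $t<k$. A union bound over these $2k+1$ inequalities gives the first part of (3). A union bound over all $t$ that the run reaches gives the second:

$$\mathbb P(F)\le\sum_{t\ge0}2\delta\,\mathbb P(K\ge t)=2\,\mathbb E[K+1]\,\delta.\qquad\square$$

## Appendix B: Proof of Proposition 1

In all three examples, $lb=-1$ and $x_0=0$.

**(a)** Take $\mathcal Z=\{0\}$, $\Theta=[-1,1]$, $f_S=f=\theta$ and $g_1=\theta^2$. Every subproblem returns $\theta=0$, where the linearized constraint is vacuous. Thus $\eta_t=-1<0=f_t(x_t)$ for all $t$.

**(b)** Take $N=2n$, $D=3n$, $\mathcal Z=\{0,D\}$ and $f(z)=-z/D$, with no continuous variables or constraints. For an $n$-subset $S$, let $f_S(z)=f(z)+(2/D)\sin z$ if $1\in S$, and let $f_S=f$ otherwise.

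The errors in value and derivative vanish with probability $1/2$, and never exceed $2/D\le\sqrt{(\log2)/n}$. So Assumption 3 holds with $M=M'=1$.

If $1\in S_0$, then $\ell_0(z)=z/D$, and the algorithm returns $z=0$ with $K=1$ and optimality gap $1$. This has probability $1/2$. For $\epsilon=1/2$ and fixed $J$, however, the claimed failure bound tends to zero as $n\to\infty$.

**(c)** We adapt the disjoint caps construction of Feldman (2016). Take $\mathcal Z=\{0\}$ and no constraints, and let $\Theta$ be the unit ball of $\mathbb R^d$ with $d$ large. Set

$$\rho=3d^{-1/4},\qquad n=\lfloor(d-1)\log_8(1/\rho)\rfloor,\qquad N=3n.$$

By comparing volumes, a maximal $\rho$-separated subset of the unit ball of $\mathbb R^{d-1}$ has at least $\rho^{-(d-1)}\ge8^n\ge\binom Nn$ points. Lifting it to a hemisphere gives $\rho$-separated unit vectors $u_S\in\mathbb R^d$, one for each $n$-subset $S$. Define the convex differentiable functions

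$$\phi_S(\theta)=\max\{0,\,1-\sqrt d\,(1-u_S^T\theta)\}^2,\qquad f=\sum_S\phi_S,\qquad f_S=\sum_{S'\ne S}\phi_{S'}.$$

On $\Theta$ we have $0\le\phi_S\le1$ and $\|\nabla\phi_S\|\le2\sqrt d$. Both vanish unless $\|\theta-u_S\|<\sqrt2\,d^{-1/4}<\rho/2$. At a fixed $\theta$, therefore, at most one of the $\binom Nn\ge3^n$ subsets produces any error. So Assumption 3 holds at fixed points with $M=1$ and $M'=2$.

The point $u_S$ minimizes $f_S$, with zero value and zero gradient, and we let the solver return it. Then $\ell_0=0$, and the algorithm always stops with $K=1$ and gap $f(u_{S_1})-f(0)=1$. But $D=2$ and $n/p\to\infty$ as $d\to\infty$. For $\epsilon=1/2$ and fixed $J$, the claimed failure bound again tends to zero. $\square$

## Appendix C: Proof of Proposition 2

Fix $z$ and put $h(\theta)=f_S(z,\theta)-f(z,\theta)$. It suffices to show that

$$\mathbb P\big(\sup\nolimits_\Theta|h|>\epsilon/2\big)\le e^{-q},$$

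because Appendix A then applies with $\epsilon/2$ as the error term in both (A1) and (A2). We use the averaging argument behind Morrey's inequality (Evans 2010, Section 5.6).

Let $Y$ be uniform on $\Theta$, with respect to volume in its affine hull, and let $\|\cdot\|_q$ be the $L^q$ norm for this distribution. For $\theta\in\Theta$ and $0<u\le1$, the point $Y_u=\theta+u(Y-\theta)$ is uniform on a subset of $\Theta$ of relative volume at least $u^p$. By Hölder's inequality, $\mathbb E_Y|\psi(Y_u)|\le u^{-p/q}\|\psi\|_q$ for every continuous $\psi$.

Set $r=p^{-1/2}$, and average the identity

$$h(\theta)=h(Y_r)-\int_0^r\nabla h(Y_u)^T(Y-\theta)\,du$$

over $Y$. Since $p/q\le1/2$ and $r^{-p/q}\le e^{1/4}$, we obtain

$$\sup\nolimits_\Theta|h|\le e^{1/4}\big(\|h\|_q+2Dr\|\nabla h\|_q\big).$$

At each fixed point, Assumption 3 bounds the tails of $|h|/M$ and $r\|\nabla h\|/M'$ by $e^{-ns^2}$. Their $q$th moments are therefore at most $n^{-q/2}\Gamma(1+q/2)\le(q/n)^{q/2}$. By Fubini's theorem and Minkowski's inequality,

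$$\big(\mathbb E\sup\nolimits_\Theta|h|^q\big)^{1/q}\le e^{1/4}(M+2DM')\sqrt{q/n}=e^{1/4}\epsilon/8.$$

Markov's inequality now bounds the required probability by $(e^{1/4}/4)^q\le e^{-q}$. $\square$
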